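\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\def\E{\mathbb E}\def\R{\mathbb R}\def\W{\mathcal W}\def\X{\mathcal X}
\def\St{\mathcal S}\def\GM{\mathcal G}
\def\clip{\operatorname{clip}}\def\dist{\operatorname{dist}}
\def\gloc{\gamma_{\rm loc}}

\title{Online Non-Convex Distributionally Robust Optimization\\ at the Cost of the Optimal Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online methods for KL-regularized distributionally robust optimization (DRO) with non-convex losses. Under a Polyak-\L ojasiewicz (PL) condition, the RECOVER method of Qi et al.\ and its successors use $O(1/(\mu\epsilon))$ samples. The hidden constant is exponential in $B/\lambda$, where $B$ bounds the loss and $\lambda$ is the regularization parameter. We give a method with batch size one and $O(d)$ memory whose leading term is $O(\rho_*G^2/(\mu\epsilon))$. Here $G$ is the Lipschitz constant of the loss, and $\rho_*-1$ bounds the $\chi^2$-divergence of the worst-case distribution \emph{at the solution only}. We prove that this term is optimal up to an absolute constant. If only the DRO objective is PL, the exponential factor moves to an additive term that is logarithmic in $1/\epsilon$, and it disappears from the number of gradient evaluations. We show that an additive exponential sample cost is then unavoidable. If the reweighted losses are PL, which is how Qi et al.\ justify their assumption, $\rho_*$ replaces the exponential factor in every term.
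\end{abstract}

\section{Introduction}

DRO trains a model against an adversary who may reweight the data. Let $\ell(w;z)$ be the loss of a model $w\in\W\subseteq\R^d$ on an example $z\sim P$. Call a function $p(z)\ge0$ with $\E p=1$ a \emph{density}. With a KL penalty of strength $\lambda>0$, the problem is
\begin{equation}\label{eq:dro}
\min_{w\in\W}\Big\{F(w)=\max_p\E\big[p\,\ell(w;z)-\lambda p\log p\big]=\lambda\log\E e^{\ell(w;z)/\lambda}\Big\}.
\end{equation}
The maximum is attained at $p_w(z)=e^{(\ell(w;z)-F(w))/\lambda}$. A smooth regularizer of $w$ can be absorbed into $\ell$.

Qi, Guo, Xu, Jin and Yang~\cite{qi21} treat \eqref{eq:dro} as the composition of $\lambda\log(\cdot)$ with an expectation. Their main theorem shows that, under a $\mu$-PL condition, RECOVER reaches an expected gap $\epsilon$ with $O(1/(\mu\epsilon)+1/(\mu^{3/2}\sqrt\epsilon))$ samples and a constant batch size. The order $1/(\mu\epsilon)$ is optimal, but the compositional view has two costs. First, for losses in $[0,B]$, shifted by $B$, the outer function and its derivative have Lipschitz constants $\lambda e^{B/\lambda}$ and $\lambda e^{2B/\lambda}$. Powers of these constants multiply $1/(\mu\epsilon)$. Second, the constants describe the worst model in $\W$. A poor model may put most of the weight on a few rare examples, even when the solution weights the data almost uniformly.

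The price of reweighting samples by $p_w$ is measured by $\E p_w^2$, which is one plus a $\chi^2$-divergence. Let $\bar\rho\le e^{B/\lambda}$ bound it over all of $\W$, and let $\rho_*$ bound it over the minimizers of $F$. If the solution interpolates the data, then $\rho_*=1$, while $\bar\rho$ can be exponential in $1/\lambda$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\it Can a single-sample online method solve the non-convex problem \eqref{eq:dro} while paying only for the reweighting at the solution?}}
\end{center}

We answer this question with a method called DOVER and its restarted variant REDOVER. They allow the adversary's weights to be damped by a $\chi^2$ penalty that vanishes as the gap shrinks. They keep two practical features of RECOVER.
\begin{enumerate}
\item Each iteration draws one sample, evaluates it at two points, and uses $O(d)$ memory. There is no large batch, even at initialization.
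\item Training is stagewise, and the gradient estimator is carried from one stage to the next.
\end{enumerate}
Our theoretical contributions are as follows. Let the losses be $G$-Lipschitz and $L$-smooth, and put $\kappa=(L+G^2/\lambda)/\mu$.
\begin{enumerate}
\item If $F$ is $\mu$-PL, as in \cite{qi21}, the sample complexity is $O(\rho_*G^2/(\mu\epsilon))+\widetilde O(\bar\rho\kappa^2)$. The number of gradient evaluations can be made $O(G^2/(\mu\epsilon))+\widetilde O(\kappa^2)$, which is polynomial in $1/\lambda$ (Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:grad}).
\item If the reweighted losses are $\mu$-PL, the sample complexity is $O(\rho_*G^2/(\mu\epsilon))+\widetilde O(\rho_*\kappa^2)$, with no dependence on $\bar\rho$ (Theorem~\ref{thm:main}(b)). We need a weaker form of this hypothesis than the one in \cite[Lemma~1]{qi21}.
\item The leading term $\rho_*G^2/(\mu\epsilon)$ is optimal. In the second setting, an additive term of order $\rho_*/\mu^2$ is necessary up to logarithms. In the first, $\Omega(\bar\rho)$ samples can be necessary even when $\rho_*=1$ (Theorems~\ref{thm:low1} and~\ref{thm:low2}).
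\end{enumerate}
Table~\ref{tab} compares these bounds with earlier ones. Our improvement concerns the DRO problem \eqref{eq:dro}; we do not treat the general outer functions also covered by \cite{qi21}.

\section{Related Work}

\begin{table}[t]
\centering\small
\caption{Samples needed for an expected gap $\epsilon\le\mu$ in \eqref{eq:dro}. Polynomial factors in $G,L,1/\lambda$ are omitted in this table, and $\widetilde O,\widetilde\Omega$ hide logarithms. We have $1\le\rho_*\le\bar\rho\le e^{B/\lambda}$.}\label{tab}
\begin{tabular}{c|c|c|c}\hline
PL condition on & Method & Sample complexity & Batch size\\\hline
$F$ & RCIVR \cite{zhang19} & $e^{O(B/\lambda)}\,\widetilde O(1/(\mu\epsilon))$ & $O(1/\epsilon)$\\
$F$ & RECOVER \cite{qi21} & $e^{O(B/\lambda)}\,O(1/(\mu\epsilon))$ & $O(1)$\\
$F$ & SMVR, MSVR \cite{jiang22,jiang26} & $e^{O(B/\lambda)}\,O(1/(\mu\epsilon))$ & $O(1)$\\
$F$ & \textbf{REDOVER} & $O(\rho_*/(\mu\epsilon))+\widetilde O(\bar\rho/\mu^2)$ & $1$\\\hline
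weighted losses & \textbf{REDOVER} & $O(\rho_*/(\mu\epsilon))+\widetilde O(\rho_*/\mu^2)$ & $1$\\
both & Lower bound & $\Omega(\rho_*/(\mu\epsilon))+\widetilde\Omega(\rho_*/\mu^2)$ & any\\\hline
\end{tabular}
\end{table}

Zhang and Xiao~\cite{zhang19} obtained the rate $\widetilde O(1/(\mu\epsilon))$ for compositional PL problems with large batches. Qi et al.~\cite{qi21} removed the batches by building on the STORM estimator~\cite{storm}. The same rate was later proved for multi-level and coupled compositions~\cite{jiang22,jiang26}, and the approach was extended to KL-constrained DRO~\cite{qi23}. These analyses use global constants for the inner and outer functions, which are exponential in $B/\lambda$ for \eqref{eq:dro}. For a general gradient oracle with only bounded variance, Ou and Wang~\cite{ou26} show that the PL rate must contain a further factor of the condition number.

Other work uses the scalar dual form of the entropic risk~\cite{bental}. Jin et al.~\cite{jin21} apply normalized steps to a rescaled dual formulation of non-convex DRO with divergences whose conjugates are smooth. We borrow their rescaling. For convex problems, the exponential weights have been controlled by mini-batching~\cite{levy20}, implicit steps~\cite{fagan} and a softplus approximation~\cite{gladin}. Closest in aim is SCENT~\cite{scent}, which has an $O(1/\sqrt T)$ rate for convex losses. Its variance analysis uses the ratio $\E p_w^2$, assumed to be bounded for all $w$. In our notation this is $\bar\rho$. We know of no earlier guarantee for non-convex KL-regularized DRO in terms of $\rho_*$.

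Several of our tools come from elsewhere. Bounds governed by the noise at the solution are familiar in convex stochastic optimization~\cite{frostig,asiduchi}. Huang et al.~\cite{huang} mix KL and $\chi^2$ penalties in offline alignment, so that only one comparator policy needs to be covered by the data. We use the same mixture on the adversary. High-probability analysis by clipping and induction follows \cite{gorbunov,liu23}, and rejection sampling for softmax gradients appears in \cite{asi21}. The new step is to show that PL makes the damped objective control its own noise along a non-convex trajectory.

\section{Preliminaries}

Norms are Euclidean, and $O(\cdot)$ hides only absolute constants from now on. Write $F_p(w)=\E[p(z)\ell(w;z)]$ for a density $p$, and note that $\nabla F(w)=\E[p_w\nabla\ell(w;z)]$. Let $\clip_c$ be the projection onto the ball of radius $c$ centered at zero.

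\begin{ass}\label{a1}
The set $\W$ is closed and convex, and $F$ attains its minimum $F_*$ on it. For every $z$, the loss is differentiable near $\W$. On $\W$ we have $0\le\ell\le B$ and $\|\nabla\ell\|\le G$, and $\nabla\ell$ is $L$-Lipschitz.
\end{ass}

\begin{ass}\label{a2}
We are given $\rho_*\le\bar\rho$ such that $\E p_w^2\le\rho_*$ for all minimizers $w$ of $F$, and $\E p_w^2\le\bar\rho$ for all $w\in\W$.
\end{ass}

\noindent\textbf{Remark:} Bounded, Lipschitz and smooth losses are what \cite{qi21} requires for DRO. Assumption~\ref{a2} only names constants, since $p_w\le e^{B/\lambda}$ gives $\E p_w^2\le e^{B/\lambda}$.

\medskip
For a differentiable function $f$ on a closed convex set with normal cone $N(\cdot)$, put $\St_f(w)=\dist(0,\nabla f(w)+N(w))$.

\begin{defi}
The function $f$ is $\mu$-PL if $2\mu(f(w)-\inf f)\le\St_f(w)^2$ on its domain. The sample complexity of a method is the number of independent draws from $P$ that it uses to output $\hat w\in\W$ with $\E[F(\hat w)-F_*]\le\epsilon$.
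\end{defi}

\noindent\textbf{Remark:} For $\W=\R^d$ this is the PL condition of \cite{qi21}. We allow a smaller domain because a bounded PL function on $\R^d$ is constant. Indeed, a maximizer of $f(w)-t\sqrt{1+\|w\|^2}$ has $\|\nabla f\|\le t$, and its $f$-value tends to $\sup f$ as $t\downarrow0$.

\medskip
A $\mu$-PL function is also PL with any smaller constant. We therefore normalize $\mu$ so that
\begin{equation}\label{eq:norm}
\mu\max\{B,\lambda\}\le G^2,
\end{equation}
and we take $\epsilon\le B$. Define
\[
L_\lambda=L+\frac{G^2}\lambda,\qquad \kappa=\frac{L_\lambda}\mu,\qquad
\kappa_\lambda=\frac{G^2}{\mu\lambda},\qquad n_\epsilon=\frac{G^2}{\mu\epsilon}.
\]
Then $\kappa\ge\kappa_\lambda\ge1$ and $n_\epsilon\ge1$.

\section{Basic Algorithm: DOVER}\label{sec:basic}

This section describes one stage of the method, called Damped Online VariancE Reduction (DOVER). For a damping parameter $\tau\ge0$, let
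\begin{equation}\label{eq:psi}
\psi_\tau(s)=\max_{q\ge0}\Big\{qs-\lambda(q\log q-q+1)-\frac\tau2q^2\Big\}.
\end{equation}
The maximizer $q=\psi_\tau'(s)$ is the positive root of
\begin{equation}\label{eq:root}
\lambda\log q+\tau q=s .
\end{equation}
It equals $e^{s/\lambda}$ when $\tau=0$. When $\tau>0$ it is smaller and grows only linearly in $s$.

We add one scalar $u$ to normalize the weights. For $x=(w,u)\in\X=\W\times\R$, define
\begin{gather*}
H_\tau(x)=2Gu+\E\,\psi_\tau(\ell(w;z)-2Gu),\\
q_z(x,\tau)=\psi_\tau'(\ell(w;z)-2Gu),\qquad
g_z(x,\tau)=q_z(x,\tau)\,\big(\nabla\ell(w;z),\,-2G\big).
\end{gather*}
Write $g=\E_zg_z$, $m=\E_zq_z$ and $R=\E_zq_z^2$, all functions of $(x,\tau)$. From \eqref{eq:psi} and \eqref{eq:root},
\begin{equation}\label{eq:H}
H_\tau=2Gu+\lambda(m-1)+\frac\tau2R,\qquad
\nabla H_\tau=g+(0,2G),\qquad \partial_\tau H_\tau=-\frac R2 .
\end{equation}
For $\tau=0$ we have
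\begin{equation}\label{eq:H0}
q_z=m\,p_w(z),\qquad \lambda\log m=F(w)-2Gu,\qquad H_0(x)=F(w)+\lambda(m-1-\log m).
\end{equation}

Algorithm~\ref{alg1} tracks $g$ by a clipped STORM recursion while it lowers $\tau$.

\begin{algorithm}[ht]
\caption{DOVER$(x_0,v_0,\tau_{\rm in},\tau_{\rm out},\gamma,\iota,\rho)$}\label{alg1}
\begin{algorithmic}[1]
\STATE $T=\lceil2^{23}\iota\rho G^2/\gamma^2\rceil$, \ $a=3/T$, \ $h=aG/L_\lambda$, \ $\eta=h/\gamma$, \ $c=\gamma/(32\iota)$
\STATE $\tau_t=(1-t/T)\tau_{\rm in}+(t/T)\tau_{\rm out}$ for $0\le t\le T$
\FOR{$t=0,\dots,T-1$}
\STATE $d_t=v_t+(0,2G)$, \ $y_t=\Pi_\X(x_t-\eta d_t)$, \ $x_{t+1}=x_t+\clip_h(y_t-x_t)$
\STATE Draw $z\sim P$ and set $X_t=g_z(x_{t+1},\tau_{t+1})-(1-a)g_z(x_t,\tau_t)$
\STATE $v_{t+1}=(1-a)v_t+\clip_c(X_t)$
\ENDFOR
\STATE \textbf{Return} $(x_T,v_T)$
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the Gradient Estimator}

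The change in $g_z$ is bounded relative to the current weight, so no global bound on the weights is needed.

\begin{lem}\label{lem:stable}
Let $0<\alpha\le1/20$ and $x,x'\in\X$, with $\|x'-x\|\le\alpha G/L_\lambda$ and $e^{-\alpha}\tau\le\tau'\le\tau$. With $q=q_z(x,\tau)$,
\[
\|g_z(x,\tau)\|\le3Gq,\qquad |q_z(x',\tau')-q|\le5\alpha q,\qquad
\|g_z(x',\tau')-g_z(x,\tau)\|\le13\alpha Gq .
\]
In particular, $R(x',\tau')\le2R(x,\tau)$.
\end{lem}

\begin{thm}\label{thm:track}
Suppose Assumption~\ref{a1} holds. Let $\iota,\rho\ge1$, $0<\gamma\le G$, $\theta\ge\gamma$ and $\tau_{\rm in}/4\le\tau_{\rm out}\le\tau_{\rm in}$. Put $e_t=v_t-g(x_t,\tau_t)$. With probability at least $1-2e^{-\iota\theta/\gamma}$, the bound
\[
\|e_t\|\le(1-a)^t\|e_0\|+\theta/2
\]
holds for every $t\le T$ such that $R(x_j,\tau_j)\le8\rho$ for all $j<t$.
\end{thm}

\noindent\textbf{Remark:} This theorem does not use a PL condition. It reduces our task to keeping the second moment $R$ small along the trajectory.

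\section{A Restarted Variant (REDOVER) under a PL Condition}\label{sec:main}

We analyze two cases, each under one of the following assumptions.

\begin{ass}[case (a)]\label{a3}
$F$ is $\mu$-PL.
\end{ass}
\begin{ass}[case (b)]\label{a4}
$F_p$ is $\mu$-PL for every density $p$ with $\E p^2\le64\rho_*$.
\end{ass}

\subsection{Verification of the PL Assumptions}

Assumption~\ref{a3} is the hypothesis of the main theorem of \cite{qi21}. Lemma~1 of that paper derives it from the requirement that $F_p$ be $\mu$-PL for \emph{every} $p$. Assumption~\ref{a4} asks for this only on a $\chi^2$ ball. It holds when all losses are $\mu$-strongly convex. It also holds for the following non-convex models.

\begin{lem}\label{lem:example}
Let $z=(\mathbf a,y)$ and $\ell(w;z)=\frac12(\langle\Phi(w),\mathbf a\rangle-y)^2$. Suppose $\Phi$ is a diffeomorphism on a neighborhood of $\W$, the set $\Phi(\W)$ is closed and convex, and the Jacobian of $\Phi$ has singular values at least $\alpha$ on $\W$. If $P(|\langle e,\mathbf a\rangle|\le t)\le1/(256\rho_*)$ for all unit vectors $e$, then Assumption~\ref{a4} holds with $\mu=\alpha^2t^2/2$.
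\end{lem}

\noindent\textbf{Remark:} One example is $\Phi(w)=(w_1^2,\dots,w_d^2)$ on a compact box in the open positive orthant. Suppose also that $y=\langle\Phi(w^\circ),\mathbf a\rangle+\xi$, where $w^\circ\in\W$ and $\xi$ is independent symmetric noise with $|\xi|\le s$. By symmetry and strict convexity in $\Phi(w)$, the unique minimizer of $F$ is $w^\circ$. Hence we may take $\rho_*=e^{s^2/(2\lambda)}$, which depends on the noise and not on the losses of poor models.

\subsection{Theoretical Analysis of REDOVER}

The next lemma is the main reason for damping. In case (b), when $\tau$ is matched to a bound on the current gap, the damped weights have second moment $O(\rho_*)$ however far $w$ is from the solution. Put $\Gamma_{\rm loc}=\mu\lambda^2/(32G^2)$.

\begin{lem}\label{lem:moment}
Let $\Gamma>0$ and $H_\tau(x)-F_*\le\Gamma$. Suppose $\tau=0$ in case (a), and $0<\tau\le\Gamma/\rho_*$ in case (b).
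\begin{enumerate}
\item[(i)] In case (b), if $\tau=\Gamma/\rho_*$, then $R(x,\tau)\le8\rho_*$.
\item[(ii)] In both cases, if $\Gamma\le\Gamma_{\rm loc}$, then $R(x,\tau)\le8\rho_*$ and $F(w)-F_*\le3\Gamma$.
\end{enumerate}
\end{lem}

The damped objective also inherits a PL inequality relative to $F_*$.

\begin{lem}\label{lem:pl}
Suppose $\tau=0$ in case (a), and $R(x,\tau)\le16\rho_*$ in case (b). If $\St_{H_\tau}(x)\le G$, then $H_\tau(x)-F_*\le2\St_{H_\tau}(x)^2/\mu$.
\end{lem}

We now specify the stages. Let
\begin{gather*}
A=2^9,\qquad \gloc=\frac{G}{2^8\kappa_\lambda},\qquad \delta=\frac G{2^{13}\kappa},\\
\gamma_0=G/8,\qquad \gamma_k=\max\{\gamma_{k-1}/2,\ \gamma_{k-1}-\delta\}.
\end{gather*}
These constants satisfy $\delta\le\gloc\le\gamma_0$ and $4A\gloc^2/\mu=\Gamma_{\rm loc}$. With a small absolute constant $c_0\le1/8$, set
\[
\begin{array}{c|c|c|c}
 &\text{damping }\tau^k&\text{moment bound }\rho_k&\text{final tolerance }\gamma_{\rm fin}\\\hline
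\text{case (a)}&0&\bar\rho\text{ if }\gamma_k>\gloc,\text{ otherwise }\rho_*&c_0\sqrt{\mu\epsilon}\\
\text{case (b)}&A\gamma_k^2/(\mu\rho_*)&\rho_*&\min\{c_0\sqrt{\mu\epsilon},\gloc\}
\end{array}
\]
Let $K\ge1$ be the first index with $\gamma_K\le\gamma_{\rm fin}$, and let
\[
\Lambda=\log\frac{2KG^2}{\gamma_K^2},\qquad
\iota_k=\min\Big\{\Lambda,\ \sqrt{\gamma_k/\gamma_K}+\Lambda\gamma_k/\delta\Big\}\ge1 .
\]
Early stages thus run at high confidence. For small $\epsilon$ the last stages run at constant confidence, which keeps logarithms out of the leading term.

\begin{algorithm}[ht]
\caption{REDOVER$(w^0,\epsilon)$}\label{alg2}
\begin{algorithmic}[1]
\STATE $x^0=\big(w^0,(B+4\lambda)/(2G)\big)$, \ $v^0=0$
\FOR{$k=1,\dots,K$}
\STATE $(x^k,v^k)=\text{DOVER}(x^{k-1},v^{k-1},\tau^{k-1},\tau^k,\gamma_k,\iota_k,\rho_k)$
\ENDFOR
\STATE \textbf{Return} the model part $w^K$ of $x^K$
\end{algorithmic}
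\end{algorithm}

For the analysis, fix $\theta\in[0,\gloc]$ and put $\theta_k=\max\{\gamma_k,\theta\}$. Call $(x^k,v^k)$ \emph{good} if
\[
H_{\tau^k}(x^k)-F_*\le A\theta_k^2/\mu,\qquad \|v^k-g(x^k,\tau^k)\|\le\theta_k,
\]
and, in case (a), $m(x^k,0)\le2$.

\begin{lem}\label{lem:stage}
The pair $(x^0,v^0)$ is good. Conditionally on any history in which $(x^{k-1},v^{k-1})$ is good, the following holds with probability at least $1-2e^{-\iota_k\theta_k/\gamma_k}$: the pair $(x^k,v^k)$ is good and, in case (a), $m\le2$ throughout stage $k$.
\end{lem}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, together with Assumption~\ref{a3} or~\ref{a4} and the normalization \eqref{eq:norm}. For every $w^0\in\W$, REDOVER satisfies $\E[F(w^K)-F_*]\le\epsilon$. Its number of samples $N$ is bounded as follows.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a3},
\[
N=O\Big(\frac{\rho_*G^2}{\mu\epsilon}+\kappa\big(\rho_*\sqrt{n_\epsilon}+\bar\rho\min\{\sqrt{n_\epsilon},\kappa_\lambda\}\big)\log(2\kappa n_\epsilon)\Big).
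\]
\item[(b)] Under Assumption~\ref{a4},
\[
N=O\Big(\frac{\rho_*G^2}{\mu\epsilon}+\rho_*\kappa\big(\sqrt{n_\epsilon}+\kappa_\lambda\big)\log(2\kappa n_\epsilon)\Big).
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The bounds in the introduction follow from the inequality of arithmetic and geometric means. For fixed $B,G,L,\lambda$, the second term in (a) is the term $\mu^{-3/2}\epsilon^{-1/2}$ of \cite{qi21} with one extra logarithm. If nothing is known about $\rho_*$, one may take $\rho_*=\bar\rho=e^{B/\lambda}$, and the bound is linear in $e^{B/\lambda}$.

\medskip
In case (a), most samples have small weight and need not be differentiated. Modify line 5 of DOVER as follows. Put $\pi_t=\min\{1,q_z(x_t,0)/\rho\}$, draw $I_t\sim\mathrm{Bernoulli}(\pi_t)$, and multiply the first $d$ coordinates of $X_t$ by $I_t/\pi_t$. Gradients of $\ell$ are then needed only when $I_t=1$. Stop and return the current model if the total number of such iterations exceeds $5\sum_kT_k/\rho_k$, where $T_k$ is the length of stage $k$.

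\begin{cor}\label{cor:grad}
The modified method satisfies Theorem~\ref{thm:main}(a). It evaluates $\nabla\ell$ only
\[
O\big(n_\epsilon+\kappa\sqrt{n_\epsilon}\log(2\kappa n_\epsilon)\big)
\]
times, whatever the values of $\rho_*$ and $\bar\rho$.
\end{cor}

\section{Lower Bounds}\label{sec:low}

The following results apply to every randomized method that draws at most $N$ samples. The method may see each sampled function $\ell(\cdot;z)$ in full and may use unlimited computation.

\begin{thm}\label{thm:low1}
There is an absolute constant $c_1>0$ with the following property. Let $L\ge2\mu$, $B=G^2/\mu$, $2\le\rho_*\le e^{\kappa_\lambda/4}$ and $\epsilon\le c_1\lambda$. Suppose a method has expected gap at most $\epsilon$ on all instances, in all dimensions, that satisfy Assumptions~\ref{a1}--\ref{a4} with $\bar\rho=e^{B/\lambda}$. Then
\[
N\ge c_1\rho_*\Big(\frac{G^2}{\mu\epsilon}+\frac{\kappa_\lambda\min\{L/\mu,\kappa_\lambda\}}{\log^2(\rho_*\kappa_\lambda)}\Big).
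\]
\end{thm}

\noindent\textbf{Remark:} The leading term of Theorem~\ref{thm:main} is therefore optimal in both cases. Up to logarithms, the whole bound in case (b) is optimal in $(\rho_*,\mu,\epsilon)$ for fixed $G,L,\lambda$, and in all of these parameters when $L\asymp G^2/\lambda$.

\begin{thm}\label{thm:low2}
Let $0<\lambda\le1$. There are two instances on $[-1,1]$ that satisfy Assumptions~\ref{a1}--\ref{a3} with $B=8$, $G=4$, $L=2$, $\mu=1/16$, $\rho_*=1$ and $\bar\rho=e^{1/\lambda}$, such that every method with $N\le\bar\rho/2$ has expected gap at least $1/2$ on one of them.
\end{thm}

\noindent\textbf{Remark:} Thus $\bar\rho$ cannot be removed from case (a). Passing from the PL condition on the weighted losses to the PL condition on $F$ can lose an exponential factor in sample complexity.

\section{Conclusion}

We have shown that the leading sample cost of KL-regularized DRO under a PL condition is $\Theta(\rho_*G^2/(\mu\epsilon))$, and that a single-sample online method attains it. The reweighting at poor models contributes only an additive cost, and even that dependence vanishes when the weighted losses are PL. Our results are theoretical, and we have not optimized the numerical constants. It remains open to adapt to an unknown $\rho_*$, and to determine the exact lower-order terms when $L$ is far from $G^2/\lambda$.

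\appendix
\section*{Appendix}

\textbf{Notations.} We write $\nu=2Gu$. The symbol $\E_t$ denotes expectation conditional on the history before the sample of iteration $t$ is drawn. Both $x_t$ and $x_{t+1}$ are determined by that history.

We use the Bernstein form of \cite[Theorem~3.4]{pinelis}. If $\xi_t$ are martingale differences in a Euclidean space, with $\|\xi_t\|\le b$ and $\sum_t\E_t\|\xi_t\|^2\le V$ almost surely, then
\begin{equation}\label{eq:pinelis}
\Pr\Big(\max_j\Big\|\sum_{t\le j}\xi_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2br/3}\Big).
\end{equation}

\section{Proofs for Section~\ref{sec:basic}}

\subsection{Proof of Lemma~\ref{lem:stable}}
The first bound holds because $\|(\nabla\ell,-2G)\|\le\sqrt5G$. For the same reason, $s=\ell(w;z)-2Gu$ changes by at most $\sqrt5\alpha G^2/L_\lambda\le3\alpha\lambda$ between $x$ and $x'$. Differentiating \eqref{eq:root} gives
\[
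0<\frac{\partial\log q}{\partial s}=\frac1{\lambda+\tau q}\le\frac1\lambda,\qquad
\Big|\frac{\partial\log q}{\partial\log\tau}\Big|=\frac{\tau q}{\lambda+\tau q}\le1 .
\]
If $\tau=0$, then $\tau'=0$ and the second formula is not needed. Hence $q'=q_z(x',\tau')$ satisfies $|\log(q'/q)|\le4\alpha\le1/5$, so $|q'-q|\le5\alpha q$. Finally,
\[
\|g_z(x',\tau')-g_z(x,\tau)\|\le\sqrt5G|q'-q|+qL\|w'-w\|\le(5\sqrt5+1)\alpha Gq\le13\alpha Gq .
\]
The bound on $R$ follows from $(5/4)^2\le2$.\qed

\subsection{Proof of Theorem~\ref{thm:track}}
We have $\|x_{t+1}-x_t\|\le aG/L_\lambda$ and $\tau_t\le(1+a)\tau_{t+1}$. Lemma~\ref{lem:stable} with $\alpha=a$ gives
\begin{equation}\label{eq:X}
\|X_t\|\le16aG\,q_z(x_t,\tau_t).
\end{equation}
Let $J_t$ be the indicator that $R(x_j,\tau_j)\le8\rho$ for all $j\le t$. Leaving some room for Corollary~\ref{cor:grad},
\begin{equation}\label{eq:V}
\sum_{t<T}J_t\E_t\|X_t\|^2\le T\cdot256a^2G^2\cdot10\rho=\frac{23040\rho G^2}T\le V:=\frac{\gamma^2}{256\iota}.
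\end{equation}
The error satisfies
\[
e_{t+1}=(1-a)e_t+\xi_t+b_t,\qquad
\xi_t=\clip_cX_t-\E_t\clip_cX_t,\qquad b_t=\E_t[\clip_cX_t-X_t].
\]
Since $(\|X\|-c)_+\le\|X\|^2/(4c)$, we have $\sum_tJ_t\|b_t\|\le V/(4c)=\gamma/32$.

Apply \eqref{eq:pinelis} to $J_t\xi_t$ with $b=2c$ and $r=\theta/8$. The denominator in the exponent is at most
\[
\frac{\gamma\theta}\iota\Big(\frac1{128}+\frac1{192}\Big)\le\frac{\gamma\theta}{64\iota}.
\]
So, with probability at least $1-2e^{-\iota\theta/\gamma}$, all partial sums of $J_t\xi_t$ have norm at most $\theta/8$. On this event, summation by parts gives $\|\sum_{j<t}(1-a)^{t-1-j}J_j\xi_j\|\le\theta/4$ for all $t$. If $J_{t-1}=1$, unrolling the recursion yields $\|e_t\|\le(1-a)^t\|e_0\|+\theta/4+\gamma/32$.\qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:example}}
If $\E p^2\le64\rho_*$, Cauchy--Schwarz gives $\E[p\,\mathbf 1\{|\langle e,\mathbf a\rangle|\le t\}]\le1/2$. Hence $\E[p\langle e,\mathbf a\rangle^2]\ge t^2/2$ for all unit $e$. Thus $F_p=f\circ\Phi$, where $f$ is $(t^2/2)$-strongly convex and therefore $(t^2/2)$-PL on $\Phi(\W)$. The Jacobian $J$ maps the tangent cone of $\W$ onto that of $\Phi(\W)$, so
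\[
\nabla F_p(w)+N_\W(w)=J^\top\big(\nabla f(\Phi(w))+N_{\Phi(\W)}(\Phi(w))\big).
\]
It follows that $\St_{F_p}(w)\ge\alpha\St_f(\Phi(w))$.\qed

\subsection{Proof of Lemma~\ref{lem:moment}}
We first recall the standard quadratic growth property. If $f$ is $\mu$-PL on $\W$ with infimum $f_*$, then
\begin{equation}\label{eq:qg}
\dist(w,\arg\min f)^2\le2(f(w)-f_*)/\mu .
\end{equation}
To see this, fix $0<\beta<\sqrt{\mu/2}$ and let $y$ minimize $\sqrt{f(y)-f_*}+\beta\|y-w\|$ over $\W$. If $f(y)>f_*$, optimality gives $\St_f(y)\le2\beta\sqrt{f(y)-f_*}$, which contradicts PL. So $f(y)=f_*$ and $\beta\|y-w\|\le\sqrt{f(w)-f_*}$. Now let $\beta\uparrow\sqrt{\mu/2}$.

\paragraph{The optimal weights in case (b).}
Let $w_*$ minimize $F$, and put $p_*=p_{w_*}$. Since $\nabla F(w_*)=\nabla F_{p_*}(w_*)$, we have $\St_{F_{p_*}}(w_*)=0$. By Assumption~\ref{a4}, $w_*$ minimizes $F_{p_*}$.

Conversely, every minimizer $\bar w$ of $F_{p_*}$ minimizes $F$. Indeed, put $\xi=\ell(\bar w;\cdot)-\ell(w_*;\cdot)$, so that $|\xi|\le B$ and $\E p_*\xi=0$. For $0<t<1/B$, the function $p=p_*(1+t\xi)$ is a density with $\E p^2\le4\rho_*$, and $\St_{F_p}(\bar w)\le tBG$. Therefore
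\[
t\,\E p_*\xi^2=F_p(\bar w)-F_p(w_*)\le\frac{t^2B^2G^2}{2\mu}.
\]
Letting $t\downarrow0$ and using $p_*>0$ gives $\xi=0$ almost surely. Hence $F(\bar w)=F_*$.

\paragraph{Part (i).}
The maximand in \eqref{eq:psi} is $\tau$-strongly concave. Compare its values at $q_z$ and at $p_*(z)$, take expectations, and use $\lambda\E p_*\log p_*=F_{p_*}(w_*)-F_*$. This gives
\begin{equation}\label{eq:key}
H_\tau(x)-F_*+\frac\tau2\rho_*\ \ge\ \big[F_{p_*}(w)-F_{p_*}(w_*)\big]+\frac\tau2\E(q_z-p_*)^2 .
\end{equation}
The bracket is nonnegative, and the left side is at most $3\Gamma/2$. If $\tau=\Gamma/\rho_*$, then $\E(q_z-p_*)^2\le3\rho_*$. Hence $R\le(1+\sqrt3)^2\rho_*\le8\rho_*$.

\paragraph{Part (ii).}
By \eqref{eq:norm}, $\Gamma\le\lambda/32$. We claim that some minimizer $\bar w$ of $F$ satisfies
\begin{equation}\label{eq:local}
\|w-\bar w\|\le\frac\lambda{2G},\qquad\text{and that}\qquad F_*-\nu\le\frac\lambda2 .
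\end{equation}

In case (a), \eqref{eq:H0} gives $F(w)-F_*\le\Gamma$ and $m-1-\log m\le1/32$. The first inequality and \eqref{eq:qg} give the distance bound. The second gives $\log m\le1/4$, so $F_*-\nu\le F(w)-\nu\le\lambda/4$.

In case (b), apply \eqref{eq:qg} to $F_{p_*}$ and use \eqref{eq:key}. We obtain a minimizer $\bar w$ of $F_{p_*}$, and hence of $F$, with $\|w-\bar w\|^2\le3\Gamma/\mu\le\lambda^2/(4G^2)$. Next, inserting $q=2p_*(z)$ in \eqref{eq:psi} and using $F_{p_*}(w)\ge F_{p_*}(w_*)$ gives
\[
H_\tau(x)\ge2F_*-\nu-(2\log2-1)\lambda-2\tau\rho_* .
\]
Therefore $F_*-\nu\le3\Gamma+0.39\lambda\le\lambda/2$. This proves \eqref{eq:local}.

In both cases, \eqref{eq:local} gives $q_z\le e^{(\ell(w;z)-\nu)/\lambda}\le e\,p_{\bar w}(z)$, so $R\le e^2\rho_*\le8\rho_*$. Since $F(w)\ge F_*$, it also gives $p_w\le e^{1/2}p_{\bar w}$. Inserting $q=p_w(z)$ in \eqref{eq:psi} now yields
\[
F(w)\le H_\tau(x)+\frac\tau2\E p_w^2\le F_*+\Gamma+\frac e2\Gamma\le F_*+3\Gamma .
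\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:pl}}
Let $p=q_z/m$ and $S=\St_{H_\tau}(x)$. By \eqref{eq:H},
\[
S^2=m^2\St_{F_p}(w)^2+4G^2(m-1)^2 .
\]
So $S\le G$ implies $m\in[1/2,3/2]$. We claim that
\begin{equation}\label{eq:plclaim}
H_\tau(x)-F_*\le\frac{\St_{F_p}(w)^2}{2\mu}+\lambda(m-1-\log m).
\end{equation}
In case (a), $p=p_w$, and the claim follows from \eqref{eq:H0} and Assumption~\ref{a3}.

In case (b), $\E p^2\le4R\le64\rho_*$, so $F_p$ is $\mu$-PL. By \eqref{eq:root} and \eqref{eq:dro} respectively,
\[
F_p(w)=\nu+\lambda\log m+\lambda\E p\log p+\frac{\tau R}m,\qquad
F_p(w_*)\le F_*+\lambda\E p\log p .
\]
Subtracting and using $m\le2$ gives
\[
\frac{\St_{F_p}(w)^2}{2\mu}\ge\nu-F_*+\lambda\log m+\frac{\tau R}2 .
\]
By \eqref{eq:H}, this is \eqref{eq:plclaim}.

Finally, $m-1-\log m\le(m-1)^2$ for $m\ge1/2$, and $\lambda\le G^2/\mu$. So the right side of \eqref{eq:plclaim} is at most $2S^2/\mu$.\qed

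\subsection{Proof of Lemma~\ref{lem:stage}}
At $x^0$ we have $q_z\le e^{-4}$. Hence $m\le2$ and $\|v^0-g\|\le3Ge^{-4}\le\gamma_0$. Since $\psi_\tau(s)\le\psi_0(s)\le0$ for $s\le0$, and $F_*\ge0$,
\[
H_{\tau^0}(x^0)-F_*\le B+4\lambda\le5G^2/\mu\le A\gamma_0^2/\mu .
\]
Thus the initial pair is good.

Consider stage $k$, with the notation of Algorithm~\ref{alg1}. We have $\theta_{k-1}\le2\theta_k$ and $\gamma_k\le\theta_k\le G/8$. Work on the event of Theorem~\ref{thm:track} with $\theta_k$ in place of $\theta$. Put
\[
\Gamma_t=\frac A\mu\Big[\Big(1-\frac tT\Big)\theta_{k-1}^2+\frac tT\theta_k^2\Big],\qquad m_t=m(x_t,\tau_t).
\]
We prove by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
H_{\tau_t}(x_t)-F_*\le\Gamma_t,\qquad\text{and in case (a)}\quad m_t\le2 .
\end{equation}
This holds at $t=0$. Suppose it holds up to some $t<T$.

\paragraph{Step 1: the second moment and the estimation error.}
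We claim that $R(x_j,\tau_j)\le8\rho_k$ for $j\le t$.
\begin{itemize}
\item If $\gamma_k\le\gloc$, then $\tau_j\rho_*\le\Gamma_j\le4A\gloc^2/\mu=\Gamma_{\rm loc}$, and Lemma~\ref{lem:moment}(ii) applies.
\item If $\gamma_k>\gloc$ in case (b), then $\tau_j\rho_*=\Gamma_j$, and Lemma~\ref{lem:moment}(i) applies.
\item If $\gamma_k>\gloc$ in case (a), then $R\le m_j^2\bar\rho\le4\rho_k$ by \eqref{eq:H0}.
\end{itemize}
Theorem~\ref{thm:track} therefore gives $\|e_t\|\le\frac52\theta_k\le G/3$.

Let $\alpha=4a\theta_k/\gamma_k$. By the choice of $T$,
\begin{equation}\label{eq:alpha}
a\le\alpha\le2^{-19}\frac{\gamma_k\theta_k}{\rho_kG^2},\qquad \frac{\alpha G}{L_\lambda}=4\eta\theta_k\ge h .
\end{equation}
For $x'\in\X$ with $\|x'-x_t\|\le4\eta\theta_k$ and $\tau'\in[\tau_{t+1},\tau_t]$, Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:near}
R(x',\tau')\le16\rho_k,\qquad
\|\nabla H_{\tau'}(x')-d_t\|\le\|e_t\|+13\alpha G\sqrt{8\rho_k}\le3\theta_k .
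\end{equation}

Put $\GM=(x_t-y_t)/\eta$. The optimality condition of the projection gives $\GM-d_t\in N_\X(y_t)$ and $\langle d_t,\GM\rangle\ge\|\GM\|^2$.

\paragraph{Step 2: the case $\|\GM\|\ge4\theta_k$.}
Here $x_{t+1}=x_t-h\GM/\|\GM\|$. By \eqref{eq:near},
\[
H_{\tau_t}(x_{t+1})-H_{\tau_t}(x_t)\le-h\|\GM\|+3h\theta_k\le-h\gamma_k .
\]
Let $D=A(\gamma_{k-1}^2-\gamma_k^2)/(\mu T)$. We have $\Gamma_t-\Gamma_{t+1}\le D$. In case (a), $\tau$ does not change. In case (b), \eqref{eq:H} and \eqref{eq:near} show that lowering $\tau_t$ to $\tau_{t+1}$ raises $H$ by at most $8\rho_*(\tau_t-\tau_{t+1})=8D$. Since $\gamma_{k-1}^2-\gamma_k^2\le3\gamma_k\delta$,
\[
9D\le\frac{27A\gamma_k\delta}{\mu T}=\frac{27}{16}\cdot\frac{\gamma_kG}{L_\lambda T}\le h\gamma_k .
\]
So the first part of \eqref{eq:ind} holds at $t+1$.

\paragraph{Step 3: the case $\|\GM\|<4\theta_k$.}
Now \eqref{eq:near} holds on the whole segment $[x_t,y_t]$, which contains $x_{t+1}$. Hence $\St_{H_{\tau_{t+1}}}(y_t)\le7\theta_k\le G$. Lemma~\ref{lem:pl} gives $H_{\tau_{t+1}}(y_t)-F_*\le98\theta_k^2/\mu$.

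On this segment, $\|\nabla H_{\tau_{t+1}}\|\le2G+3G\sqrt{16\rho_k}\le14G\sqrt{\rho_k}$. By \eqref{eq:alpha} and $L_\lambda\ge\mu$, the function varies there by at most $14\alpha G^2\sqrt{\rho_k}/L_\lambda\le\theta_k^2/\mu$. Thus
\[
H_{\tau_{t+1}}(x_{t+1})-F_*\le99\theta_k^2/\mu\le\Gamma_{t+1}.
\]

\paragraph{Step 4: the total weight in case (a).}
Write $x_{t+1}-x_t=-\beta(\GM_w,\GM_u)$ with $\beta\ge0$. The projection is nonexpansive in $w$ and does not affect $u$, so
\[
\|\GM_w\|\le Gm_t+\|e_t\|,\qquad \GM_u\le2G(1-m_t)+\|e_t\| .
\]
For every $z$, the change in $\ell(w;z)-2Gu$ is therefore at most
\[
\beta G(\|\GM_w\|+2\GM_u)\le\beta G^2(5-3m_t).
\]
If $m_t\ge5/3$, no weight increases, and $m_{t+1}\le m_t\le2$. Otherwise Lemma~\ref{lem:stable} gives $m_{t+1}\le\frac53(1+5a)\le2$. This completes the induction.

\medskip
Step 1 now applies to all $j<T$. Theorem~\ref{thm:track} gives $\|e_T\|\le2e^{-3}\theta_k+\theta_k/2\le\theta_k$. Together with \eqref{eq:ind} at $t=T$, this shows that the output is good.\qed

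\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Accuracy.}
Let $Z=F(w^K)-F_*\in[0,B]$. If the last pair is good, then $Z\le3A\theta_K^2/\mu$. This follows from \eqref{eq:H0} in case (a). In case (b) it follows from Lemma~\ref{lem:moment}(ii), because $\theta_K\le\gloc$. The algorithm does not depend on $\theta$, so Lemma~\ref{lem:stage} gives, for every $\theta\in[0,\gloc]$,
\begin{equation}\label{eq:tail}
\Pr\Big(Z>\frac{3A}\mu\max\{\gamma_K,\theta\}^2\Big)\le\sum_{k=1}^K2\exp\big(-\iota_k\max\{1,\theta/\gamma_k\}\big).
\end{equation}
Put $r_0=3A\gamma_K^2/\mu$ and fix $s\ge1$.

Suppose first that $s\gamma_K\ge\gloc$, and take $\theta=\gloc$. Since $\iota_k\ge\Lambda\min\{1,\gamma_k/\delta\}$ and $\gloc\ge\delta$, every summand in \eqref{eq:tail} is at most $2e^{-\Lambda}$. The sum is at most $\gamma_K^2/G^2$.

Otherwise take $\theta=s\gamma_K$. The stages with $\iota_k=\Lambda$ again contribute at most $\gamma_K^2/G^2$. Any other stage has $\gamma_k<\delta$. From that stage on the tolerances halve, so $\gamma_k=2^j\gamma_K$ with $j=K-k$. Hence
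\[
\iota_k\max\{1,\theta/\gamma_k\}\ge\max\{2^{j/2},s2^{-j/2}\}\ge\tfrac12\big(2^{j/2}+\sqrt s\big).
\]
In both situations, for an absolute constant $C$,
\[
\Pr(Z>s^2r_0)\le\gamma_K^2/G^2+Ce^{-\sqrt s/2}.
\]
Integrating the tail over $[0,B]$ and using \eqref{eq:norm},
\[
\E Z\le r_0+\frac{B\gamma_K^2}{G^2}+2Cr_0\int_1^\infty se^{-\sqrt s/2}\,ds=O(\gamma_K^2/\mu).
\]
This is at most $\epsilon$ if $c_0$ is small enough.

\paragraph{Number of samples.}
We have $\gamma_K\ge\gamma_{\rm fin}/2$. So $G/\gamma_K$ is $O(\sqrt{n_\epsilon})$ in case (a), and $O(\sqrt{n_\epsilon}+\kappa_\lambda)$ in case (b). Also $K=O(\kappa+\log(G/\gamma_K))$, which gives $\Lambda=O(\log(2\kappa n_\epsilon))$. Stage $k$ has length $T_k=O(\rho_k\iota_kG^2/\gamma_k^2)$.

For $r\ge\delta$, the tolerances $\gamma_k\ge r$ are at least $\delta/2$ apart. Therefore
\begin{equation}\label{eq:early}
\sum_{k:\gamma_k\ge r}\frac{\iota_kG^2}{\gamma_k^2}\le\frac{3\Lambda G^2}{r\delta}=O\Big(\frac{\Lambda\kappa G}r\Big).
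\end{equation}
The tolerances below $\delta$ have the form $2^j\gamma_K$, so
\[
\sum_{k:\gamma_k<\delta}\frac{\iota_kG^2}{\gamma_k^2}\le\sum_{j\ge0}\Big(\frac{2^{-3j/2}G^2}{\gamma_K^2}+\frac{2^{-j}\Lambda G^2}{\gamma_K\delta}\Big).
\]
Adding \eqref{eq:early} with $r=\max\{\delta,\gamma_K\}$ gives
\begin{equation}\label{eq:M}
M:=\sum_{k=1}^K\frac{T_k}{\rho_k}=O\Big(\frac{G^2}{\gamma_K^2}+\frac{\Lambda\kappa G}{\gamma_K}\Big).
\end{equation}
In case (b), $N=\rho_*M$, and the claim follows from $\kappa_\lambda^2\le\kappa\kappa_\lambda$. In case (a), the stages with $\gamma_k\le\gloc$ use at most $\rho_*M$ samples. By \eqref{eq:early} with $r=\max\{\gloc,\gamma_K\}$, the other stages use $O(\bar\rho\Lambda\kappa\min\{\kappa_\lambda,\sqrt{n_\epsilon}\})$.\qed

\subsection{Proof of Corollary~\ref{cor:grad}}
First ignore the stopping rule. The modified increment $\widetilde X_t$ has the same conditional mean as $X_t$. If $R(x_t,0)\le8\rho_k$ and $m_t\le2$, then \eqref{eq:X} gives
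\[
\E_t\|\widetilde X_t\|^2\le256a^2G^2\,\E_z[q_z\max\{q_z,\rho_k\}]\le256a^2G^2\cdot10\rho_k .
\]
Thus \eqref{eq:V} and Theorem~\ref{thm:track} remain valid if the condition $m_j\le2$ is added to the condition on $R$. The induction \eqref{eq:ind} supplies this condition. So Lemma~\ref{lem:stage} and the proof of Theorem~\ref{thm:main}(a) apply unchanged.

Taking $\theta=\gloc$ shows that $m_t\le2$ at all iterations with probability at least $1-\gamma_K^2/G^2$. Let $U$ count the iterations, over all stages, with $I_t=1$ and $m_t\le2$. An iteration of stage $k$ is counted with conditional probability at most $2/\rho_k$. Hence $\E e^U\le e^{2(e-1)M}$, and
\[
\Pr(U>5M)\le e^{-M}\le1/M\le\gamma_K^2/G^2 .
\]
The stopping rule is therefore triggered with probability at most $2\gamma_K^2/G^2$. It raises the expected gap by at most $2\gamma_K^2/\mu$, which is absorbed by the choice of $c_0$. The method evaluates at most $10M+2$ gradients, and \eqref{eq:M} bounds $M$.\qed

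\section{Proofs for Section~\ref{sec:low}}

\subsection{Proof of Theorem~\ref{thm:low1}}

\paragraph{The instances.}
Write $\rho=\rho_*$ and $G_0=G/4$. The hypotheses give $\kappa_\lambda\ge4\log2$, so \eqref{eq:norm} holds. Fix an integer $d\ge\kappa_\lambda$ and a sign vector $\sigma\in\{\pm1\}^d$. Let $\W$ be the ball of radius $G_0/\mu$ centered at zero in $\R^d$. Define
\[
\ell_0(w)=\frac{G_0^2}\mu+\frac\mu2\|w\|^2,\qquad
\ell_j(w)=\ell_0(w)+\lambda\log\rho-G_0\sigma_jw_j\quad(1\le j\le d).
\]
Let $P^0$ give probability $1-1/\rho$ to $\ell_0$ and $1/(\rho d)$ to each $\ell_j$. Its DRO objective is
\[
F^0(w)=\ell_0(w)+\lambda\log\Big(1-\frac1\rho+\frac1d\sum_{j=1}^de^{-G_0\sigma_jw_j/\lambda}\Big).
\]
This function is strongly convex. Its gradient vanishes at $w_*=t\sigma\in\W$, where $t\in(0,G_0/(\mu d))$ solves
\[
\mu t=\frac{G_0}d\cdot\frac y{1-1/\rho+y},\qquad y=e^{-G_0t/\lambda}.
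\]
Since $d\ge\kappa_\lambda$, we have $y\ge e^{-1/16}\ge1/2$. Hence $t\ge G/(12\mu d)$.

Let $\phi(s)=\int_0^s\min\{Lr/2,G_0\}\,dr$, and add one more loss,
\[
\ell_\infty(w)=F^0(w_*)+\frac\mu2\|w-w_*\|^2+\phi(\|w-w_*\|).
\]
The distribution $P$ draws $\ell_\infty$ with probability $\pi=1/(\rho d)$, and otherwise draws from $P^0$.

All losses are nonnegative, $\mu$-strongly convex, $L$-smooth and $3G_0$-Lipschitz on $\W$. They are at most $\frac{13}2G_0^2/\mu+\lambda\log\rho\le G^2/\mu$. The function $F$ and all $F_p$ are $\mu$-strongly convex, so they are $\mu$-PL. Moreover,
\[
e^{F/\lambda}=(1-\pi)e^{F^0/\lambda}+\pi e^{\ell_\infty/\lambda}.
\]
Thus $w_*$ is the minimizer of $F$, and $F_*=F^0(w_*)$. The density $p_{w_*}$ takes the values $1/(1-1/\rho+y)$, $\rho y/(1-1/\rho+y)$ and $1$. Each is at most $\rho$, so $\E p_{w_*}^2\le\rho$. All assumptions hold.

\paragraph{Unseen coordinates.}
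Draw $\sigma$ uniformly and suppose $N\le\rho d/4$. For each $j$, with probability at least $1/2$ neither $\ell_j$ nor $\ell_\infty$ is sampled. Conditionally on that event, the output $\hat w$ is independent of $\sigma_j$. Hence $U=\#\{j:\hat w_j\sigma_j\le0\}$ satisfies $\E U\ge d/4$. Also $\|\hat w-w_*\|^2\ge t^2U$.

\paragraph{The first term.}
Strong convexity gives
\[
\E[F(\hat w)-F_*]\ge\frac{\mu t^2d}8\ge\frac{G^2}{1152\mu d}.
\]
Take $d=\lfloor n_\epsilon/2304\rfloor$, which is at least $\kappa_\lambda$ if $c_1$ is small. The expected gap is then at least $2\epsilon$. So a successful method needs $N=\Omega(\rho n_\epsilon)$.

\paragraph{The second term.}
We have $F\ge\ell_\infty+\lambda\log\pi$. The function $s\mapsto\phi(\sqrt s)$ is concave and vanishes at zero, so $\phi(t\sqrt U)\ge(U/d)\phi(t\sqrt d)$. Also $\phi(s)\ge\frac s2\min\{Ls/2,G_0\}$. For an absolute constant $c_2>0$, these facts give
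\[
\E[F(\hat w)-F_*]\ge c_2\lambda\min\Big\{\frac{\kappa_\lambda L/\mu}d,\frac{\kappa_\lambda}{\sqrt d}\Big\}-\lambda\log(\rho d).
\]
Put $l=\log(\rho\kappa_\lambda)\ge1$ and $d=\lfloor c_3\kappa_\lambda\min\{L/\mu,\kappa_\lambda\}/l^2\rfloor$, where $c_3=\min\{1,c_2^2/9\}$.

If $d\ge\kappa_\lambda$, the minimum in the display is at least $l/\sqrt{c_3}$, while $\log(\rho d)\le2l$. The expected gap is then at least $\lambda>\epsilon$, so a successful method needs $N>\rho d/4$. If $d<\kappa_\lambda$, the second term inside the parentheses of the theorem is $O(\kappa_\lambda)=O(n_\epsilon)$, and the first bound covers it.\qed

\subsection{Proof of Theorem~\ref{thm:low2}}
For $\sigma\in\{\pm1\}$, let the loss be $\ell_1(w)=4(1-\sigma w)$ with probability $\pi=e^{-1/\lambda}$, and $\ell_0(w)=1-w^2$ otherwise. The stated values of $B,G,L$ are immediate. Since $p_w\le\max\{1/\pi,1/(1-\pi)\}=1/\pi$, we may take $\bar\rho=1/\pi$.

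By symmetry, consider $\sigma=1$. The derivative $F'(w)$ is the average of $-2w$ and $-4$ under the reweighted distribution. For $w\ge1/2$, both values are at most $-1$. For $w\le1/2$, we have $\ell_1-\ell_0=(1-w)(3-w)\ge1$. The reweighted probability of $\ell_1$ is then at least $1/2$, so $F'(w)\le\frac12\cdot2-\frac12\cdot4=-1$.

Thus $F'\le-1$ on $[-1,1]$, and the unique minimizer is $w=1$. Both losses vanish there, so $F_*=0$ and $\rho_*=1$. At every other point, including $w=-1$, we have $\St_F\ge1$ and $F-F_*\le8$. Hence $F$ is $(1/16)$-PL.

For either sign, $F(w)-F_*\ge1-\sigma w$. Draw $\sigma$ uniformly. If $N\le1/(2\pi)$, then with probability at least $1/2$ the loss $\ell_1$ is never sampled. Conditionally on that event, $\hat w$ is independent of $\sigma$, so $1-\sigma\hat w$ has mean one. The expected gap is therefore at least $1/2$ for one of the two signs.\qed

\end{document}
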